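# Voltage Control without Communication in Linearized Radial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voltage regulation in distribution networks is widely held to require a data link, since standard local controllers can settle outside the voltage limits. For the linearized radial model, Magnússon, Qu, Fischione and Li proved that two bits per bus and iteration give accuracy $\epsilon$ within $O(1/\epsilon^2)$ iterations. We show that, for a fixed feasible operating condition and a common clock, no bits are needed. With exact meters, a local controller that probes the grid reaches and keeps accuracy $\epsilon$ after $O(1/\epsilon)$ iterations. If every bus has a reactive power range of positive length, it can be tuned to respect the capacity limits at all times. If the buses also know the network model and have sufficiently precise meters, a second controller needs $O((1+K)\log 2N)$ iterations. Here $N$ is the number of buses and $K$ is an explicit network quantity proportional to $\epsilon^{-1/2}$. Finally, for long uniform line feeders with finite-precision meters, we prove a lower bound that trades iterations against bits and applies to every control law that respects the capacity limits. For $45\le K\le N$ and relative meter error of order $N^{-2}$, it shows that the second controller is optimal among communication-free laws up to a factor $O(\log^2N)$.

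## I. Introduction

Solar generation and other distributed resources make feeder voltages move faster than tap changers and capacitor banks can follow. Inverters can respond quickly by adjusting their reactive power. Each has a limited range, however, so a bus in trouble may depend on help from other buses.

Two families of controllers have been developed. In local control, each bus acts on its own measurements [2], [3]. In distributed control, neighboring buses also exchange messages [4]–[6], and the methods of [5], [6] converge while respecting the capacity limits at every iteration. The case for messages rests on [7], [8], which show that every controller in a large class of local laws can have an infeasible equilibrium.

Since data links in distribution systems are slow, Magnússon, Qu, Fischione and Li [1] asked how many bits are needed. Their algorithm, VC-LB, sends two bits per bus and iteration. Its main guarantee is that some iterate among the first $O(1/\epsilon^2)$ is $\epsilon$-feasible, and the capacity limits may be violated on the way. Later work showed that adaptive quantization preserves the linear convergence of broad classes of distributed algorithms [9], [10]. Where it applies, this gives $O(\log(1/\epsilon))$ bits, with a constant that depends on the contraction factor. One-bit methods are known for resource allocation [11]. All these methods need a communication network.

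Controllers can also influence each other through the plant [12]. In DC microgrids, "power talk" uses this effect to carry data [13] and to compute a dispatch [14]. Closest to our first algorithm, Dong and Cui [15] use the symmetry of the linearized voltage model to recover a gradient from local measurements. Their gradient is taken with respect to the gains of a linear controller, and they do not address the joint feasibility of voltage and capacity limits.

In this paper we work with the model, the accuracy measure and the class of control laws of [1], and we allow meter errors. We prove three results.

- **No bits and fewer iterations (Theorem 1).** With exact meters, a simple local law replaces the bound of [1], which is at least $32N^2\Gamma^2$, by $24\Gamma$. The quantity $\Gamma$ is proportional to $1/\epsilon$ and is defined in (4). The accuracy holds at all later iterations.
- **A square-root bound (Theorem 2).** Suppose that the buses know the network model, have reactive ranges of positive length, and have sufficiently precise meters. Then $O\big((1+\min\{K,N\log(2+K)\})\log 2N\big)$ iterations suffice, again with no bits. The quantity $K$ is proportional to $\epsilon^{-1/2}$.
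- **A nearly matching lower bound (Theorem 3).** On uniform lines with $45\le K\le N$ and inexact meters, every law that respects the capacity limits needs $\Omega(K)$ bits or, up to a logarithm of the meter precision, $\Omega(K)$ iterations.

These results are consistent with [7], [8], whose class does not contain our controllers with memory. They do show that the impossibility result does not extend to all history-dependent local laws, as is stated in [1, Section II-B].

### A. Notation

Subscripts denote entries of vectors and matrices, unless stated otherwise. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\operatorname{dist}$ for Euclidean distance. The projection of $u$ onto a closed convex set $\mathcal X$ is $[u]_{\mathcal X}$. The largest eigenvalue of $A$ is $\lambda_{\max}(A)$.

## II. System Model and Problem Formulation

Section II-A recalls the network model. Section II-B states the control problem and the theorem that we improve.

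### A. System Model: Linearized Radial Network

The network is a tree with feeder bus $0$ and branch buses $\mathcal N=\{1,\dots,N\}$. Let $x_i>0$ be the reactance of the line joining bus $i$ to its parent. For $i,j\in\mathcal N$, let $P_{ij}=1$ if $j$ lies on the path from $0$ to $i$, including $j=i$, and let $P_{ij}=0$ otherwise. In the linearized branch flow model [16], the adjustable reactive injections $q$ produce the squared voltage magnitudes

$$v(q)=Aq+d,\qquad A=P\operatorname{diag}(2x_1,\dots,2x_N)P^{\mathsf T}. \tag{1}$$

The operating condition $d$ collects the feeder voltage and the uncontrolled injections. It is fixed and unknown. Let $a$ be the smallest value of $2x_j$ over the children $j$ of bus $0$.

**Proposition 1.** *The matrix $A$ is symmetric and positive definite. If $i$ and $j$ lie in the subtree of the same child of bus $0$, then $A_{ij}\ge a$. Otherwise $A_{ij}=0$.*

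*Proof.* If parents are listed before their children, then $P$ is triangular with unit diagonal, which gives the first claim. The entry $A_{ij}$ is the sum of $2x_l$ over the buses $l\in\mathcal N$ common to the paths to $i$ and $j$, which gives the others. ∎

### B. Voltage Regulation Problem

Let $\mathcal Q_i=[q_i^{\min},q_i^{\max}]$ and $\mathcal V_i=[v_i^{\min},v_i^{\max}]$, and let $\mathcal Q$ and $\mathcal V$ be their products. The task is to find a point of $\mathcal F=\{q\in\mathcal Q: v(q)\in\mathcal V\}$. The following assumption is in force throughout.

**Assumption 1.** The set $\mathcal F$ is not empty.

As in [1], accuracy is measured by

$$\operatorname{fes}(q)=\operatorname{dist}\big((q,v(q)),\mathcal Q\times\mathcal V\big).$$

At iteration $t=0,1,\dots$, bus $i$ injects $q_i(t)$ and reads

$$\hat v_i(t)=v_i(q(t))+e_i(t),\qquad |e_i(t)|\le\eta .$$

The meter errors are otherwise arbitrary. The model of [1] is the case $\eta=0$. A control law fixes $q(0)$ independently of $d$ and sets

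$$q_i(t+1)=\pi_i\big(q_i(0),\dots,q_i(t),\ \hat v_i(0),\dots,\hat v_i(t),\ \mathrm{Comm}_i(t)\big), \tag{2}$$

where $\mathrm{Comm}_i(t)$ lists the messages received so far. The law is *communication-free* if these lists are always empty.

We use the parameters

$$\begin{aligned}
&Q=\max_i\max\{(q_i^{\min})^2,(q_i^{\max})^2\},\qquad D=\|q^{\max}-q^{\min}\|,\\
&w=\min_i(q_i^{\max}-q_i^{\min}),\qquad C=\sum_i(q_i^{\max}-q_i^{\min}),\qquad X=2\sum_ix_i,
\end{aligned} \tag{3}$$

and, for a target accuracy $\epsilon>0$,

$$\Gamma=\frac{\lambda_{\max}(A)\sqrt{NQ}}{\epsilon},\qquad K=\left(\frac{XC\sqrt N}{\epsilon}\right)^{1/2}. \tag{4}$$

Theorem 1 of [1] states the following. For $\eta=0$, $\epsilon\in(0,1]$ and step-sizes tuned to $\epsilon$, VC-LB satisfies $\operatorname{fes}(q(T))\le\epsilon$ for some

$$T\le\left\lceil \frac{16N^3LQ\,\lambda_{\max}(A)}{\epsilon^2}\right\rceil, \tag{5}$$

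where $L$ is the maximum of $2(\lambda+1/\lambda)$ over the eigenvalues $\lambda$ of $A$. Since $L\ge2\lambda_{\max}(A)$, the right side of (5) is at least $32N^2\Gamma^2$.

## III. Voltage Control without Communication

Sections III-A and III-B give the local algorithm and its guarantees. Section III-C gives the model-based algorithm, and Section III-D the lower bound.

### A. Algorithm

The buses share two constants, $\Lambda\ge\lambda_{\max}(A)$ and $0<\gamma\le1/(1+\Lambda)$. Time is divided into cycles of three iterations.

---

**VC-NC Algorithm: Voltage Control, No Communication**

**a) Initialization:** Set $k=0$. Each bus $i$ picks $y_i(0)=z_i(0)\in\mathcal Q_i$.

**b) Local Control:** With $\theta_k=2/(k+2)$, bus $i$ injects
$$q_i(3k)=(1-\theta_k)y_i(k)+\theta_kz_i(k).$$

**c) Local Measurement:** Bus $i$ records its violation $\hat r_i(k)=\hat v_i(3k)-[\hat v_i(3k)]_{\mathcal V_i}$.

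**d) Local Probing:** In the next two iterations, bus $i$ injects
$$q_i(3k+1)=[q_i(3k)-\gamma\hat r_i(k)]_{\mathcal Q_i},\qquad q_i(3k+2)=q_i(3k+1)+\gamma\hat r_i(k).$$

**e) Local Computation:** With $\alpha_k=(k+1)/(2\Lambda^2)$, bus $i$ sets
$$\begin{aligned}
g_i(k)&=\big(\hat v_i(3k+2)-\hat v_i(3k+1)\big)/\gamma,\\
z_i(k+1)&=[z_i(k)-\alpha_kg_i(k)]_{\mathcal Q_i},\\
y_i(k+1)&=(1-\theta_k)y_i(k)+\theta_kz_i(k+1).
\end{aligned}$$

**f) Next Cycle:** Increase $k$ by one and return to b).

---

The algorithm has the form (2) and is communication-free. To see how one bus obtains help from another, consider a bus with low voltage that already injects $q_i^{\max}$. In step d) it briefly withdraws reactive power in proportion to its violation. The other buses observe a dip and raise their injections. Because $A$ is symmetric, the dip at each bus is proportional to the effect of that bus on the low voltage.

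**Remark 1.** Steps b) and e) are a standard form of Nesterov's accelerated method [17], [18], and our treatment of gradient errors follows the idea of [19]. Reading a gradient from the response of a symmetric system to a small perturbation is also the principle of equilibrium propagation [20]. Step d) makes this measurement possible within the capacity limits, even at saturated buses.

### B. Main Convergence Results

Let $R=\operatorname{dist}(q(0),\mathcal F)$. If $q(0)$ is the midpoint of $\mathcal Q$, then $R\le D/2\le\sqrt{NQ}$.

**Theorem 1 (Approximate Solution).** *The VC-NC Algorithm has the following properties for all $t\ge0$.*

*a) If $\eta=0$, then*
$$\operatorname{fes}(q(t))\le\frac{24\Lambda R}{t+4}.$$
*In particular, with $\Lambda=\lambda_{\max}(A)$ and the midpoint start, $\operatorname{fes}(q(t))\le\epsilon$ for every $t\ge24\Gamma$.*

*b) For any $\eta\ge0$,*
$$\operatorname{fes}(q(t))\le\frac{24\Lambda D}{t+4}+5\left(\frac{\sqrt N\,\eta D}{\gamma}\right)^{1/2}+\sqrt N\,\eta .$$

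*c) If $\gamma(\Lambda D+\eta)\le w$, then $q(t)\in\mathcal Q$.*

Part a) needs only Assumption 1, as (5) does. It uses no bits and no tuning to $\epsilon$, and it covers every iterate, including the probes. The corresponding statement for all large $t$ in [1, Theorem 2] needs strict feasibility and has no explicit rate. Part b) shows that meter errors do not accumulate.

The condition in c) can be met whenever $w>0$, and some such condition is unavoidable. If the injection of bus $i$ is constant and no messages are sent, then the readings of the other buses do not depend on $d_i$.

**Corollary 1 (Exact Solution).** *Let $\eta=0$ and $\gamma\Lambda D\le w$. Suppose that the problem remains feasible when each $\mathcal V_i$ is replaced by $[v_i^{\min}+\rho,v_i^{\max}-\rho]$, where $\rho>0$. Run VC-NC on these intervals from the midpoint of $\mathcal Q$. Then $q(t)\in\mathcal F$ for every $t\ge24\Lambda\sqrt{NQ}/\rho$.*

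By Hoffman's bound [21], there is a constant $H>0$, depending only on $A$, such that $\operatorname{dist}(q,\mathcal F)\le H\operatorname{fes}(q)$ for all $q$ whenever $\mathcal F\ne\emptyset$.

**Corollary 2 (Linear Convergence).** *Let $\eta=0$ and let $k_0\ge4\Lambda H$ be an integer. If VC-NC is restarted from $y(k_0)$ after every $k_0$ cycles, then $\operatorname{fes}(q(t))\le6\Lambda R\,2^{-\lfloor t/(3k_0)\rfloor}$.*

### C. Implementation with a Known Network Model

Suppose now that $w>0$ and that every bus knows $A$, $\mathcal Q$ and its own index. These data do not depend on $d$. The second algorithm uses the fact that the sensitivity matrix of a tree is close to a matrix of low rank (proved in Appendix B).

**Proposition 2.** *For every integer $\nu\ge1$ there is a matrix $A^{(\nu)}$ of rank at most $2(\nu-1)$ such that*
$$\|(A-A^{(\nu)})(q-q')\|_\infty\le XC/\nu^2\qquad\text{for all }q,q'\in\mathcal Q .$$

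Set $\delta=\epsilon/(5\sqrt N)$, so that $XC/\delta=5K^2$. Let $\nu\in\{1,2,4,\dots\}$ be the smallest power of two with $\nu^2\ge5K^2$, and put $\tilde A=A^{(\nu)}$. Let $\mathcal L$ be the range of $\tilde A$ and let $\mathcal B=\{u\in\mathcal L:\|u\|_\infty\le1\}$. Finally, let $b=\lceil\log_2(2N+1)\rceil$ and choose a pulse size $\omega\in(0,w]$.

We describe the algorithm when bus $0$ has one child. Otherwise the subtrees of its children do not interact, by Proposition 1, and each runs its own copy with the same $\delta,\nu,b,\omega$. Proposition 2 holds on each subtree with the same right side, so the analysis applies to each copy.

---

**VC-NC with a Model (VC-NC-M)**

**a) Initialization:** Set $k=0$. Each bus forms $\mathcal U(0)=\tilde A\mathcal Q+\delta\mathcal B$.

**b) Local Control:** Each bus computes the centroid $c(k)$ of $\mathcal U(k)$ in $\mathcal L$. It then computes the point $p(k)\in\mathcal Q$ of least norm with $\|\tilde Ap(k)-c(k)\|_\infty\le\delta$. Bus $i$ injects $p_i(k)$.

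**c) Local Measurement:** Bus $i$ takes the code $2i$ if its reading exceeds $v_i^{\max}+4\delta$, the code $2i-1$ if its reading is below $v_i^{\min}-4\delta$, and the code $0$ otherwise.

**d) Local Probing:** Bus $i$ injects $\bar p_i=\min\{p_i(k),q_i^{\max}-\omega\}$ and stores its reading as a baseline. The next $b$ iterations determine $b$ binary digits, most significant first. Bus $i$ injects $\bar p_i+\omega$ if its code agrees with the digits found so far and has a $1$ in the current place. Otherwise it injects $\bar p_i$. Each bus records the digit $1$ exactly when its reading exceeds its baseline by more than $a\omega/2$.

**e) Local Computation:** If the recorded number is $0$, the buses inject $p(k)$ from then on. If it is $2j$, they set $\mathcal U(k+1)=\{u\in\mathcal U(k):u_j\le c_j(k)\}$. If it is $2j-1$, they use $u_j\ge c_j(k)$ instead.

**f) Next Cycle:** Unless the number was $0$, increase $k$ by one and return to b).

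---

**Theorem 2 (Square-Root Bound).** *Let $w>0$, $\eta\le\epsilon/(5\sqrt N)$ and $\eta<a\omega/4$. On every radial network, VC-NC-M is communication-free, satisfies $q(t)\in\mathcal Q$ for all $t$, and satisfies $\operatorname{fes}(q(t))\le\epsilon$ for all*
$$t\ge(b+2)\Big(1+\min\big\{360K,\ 2N\log_2(2+5K^2)\big\}\Big). \tag{6}$$

The first term of the minimum lowers the exponent of $1/\epsilon$ in (5) from $2$ to $1/2$. To compare parameters, note that $2x_i\le A_{ii}\le\lambda_{\max}(A)$ and $C\le2N\sqrt Q$, so that $K\le N\sqrt{2\Gamma}$. The second term is logarithmic in $1/\epsilon$. It involves no condition number, Hoffman constant or feasibility margin.

**Remark 2.** Steps b) and e) are the center-of-gravity method of Levin and Newman, used in [22] to bound the communication needed for convex optimization. Step d) is the bitwise arbitration of CAN networks, carried by the grid in the spirit of [13]. The bound $O(K)$ on the number of cuts comes from the radial structure. Theorem 2 counts iterations and not arithmetic: exact centroids are expensive to compute.

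### D. A Lower Bound on Iterations and Bits

We now allow messages between any buses. A law *uses at most $B$ bits by time $T$* if the complete list of messages sent in the network before $q(T)$ is chosen takes at most $2^B$ values. A *uniform line* is the path $0,1,\dots,N$ with equal reactances and $\mathcal Q=[-\bar q,\bar q]^N$.

**Theorem 3 (Lower Bound).** *Consider a uniform line with $45\le K\le N$, with $v_i^{\max}-v_i^{\min}\ge81\epsilon/\sqrt N$ for all $i$, and with $0<\eta\le\epsilon/\sqrt N$. Suppose that a law of the form (2) keeps $q(t)\in\mathcal Q$, uses at most $B$ bits by time $T$, and achieves $\operatorname{fes}(q(T))\le\epsilon$, for every feasible $d$ and all admissible meter errors. Then*
$$B+T\log_2\left\lceil\frac{XC}{2\eta}\right\rceil\ \ge\ \frac K{270}. \tag{7}$$

The law may be discontinuous, may have unlimited memory, and may depend on all data except $d$.

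On a uniform line, $aw=XC/N^2$ and $\epsilon/\sqrt N=XC/K^2$. Hence, for $K\le N$, the choice $\eta=XC/(5N^2)$ and $\omega=w$ meets the meter conditions of both Theorems 2 and 3. In the setting of Theorem 3 with these meters, the least number of iterations of a communication-free law therefore lies between $\Omega(K/\log N)$ and $O(K\log N)$. We make no optimality claim for $K>N$.

## IV. Convergence Analysis

Section IV-A collects facts about the voltage violation. Sections IV-B, IV-C and IV-D prove the three theorems in turn.

### A. Preliminaries: The Violation Function

Let $r(q)=v(q)-[v(q)]_{\mathcal V}$ and $f(q)=\frac12\|r(q)\|^2$. The function $\|r(q)\|=\operatorname{dist}(v(q),\mathcal V)$ is convex and $\Lambda$-Lipschitz. It vanishes on $\mathcal F$ and equals $\operatorname{fes}(q)$ on $\mathcal Q$. The function $\operatorname{fes}$ is $(1+\Lambda)$-Lipschitz on $\mathbb R^N$.

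The map $u\mapsto u-[u]_{\mathcal V}$ is the gradient of $\frac12\operatorname{dist}(u,\mathcal V)^2$ and is $1$-Lipschitz in each coordinate. Hence $f$ is convex, and its gradient $\nabla f(q)=A^{\mathsf T}r(q)=Ar(q)$ is $\Lambda^2$-Lipschitz.

In VC-NC we have $q(3k+2)-q(3k+1)=\gamma\hat r(k)$, so (1) gives
$$g(k)=A\hat r(k)+\big(e(3k+2)-e(3k+1)\big)/\gamma .$$
Since $\|\hat r(k)-r(q(3k))\|_\infty\le\eta$ and $\Lambda\le1/\gamma$, it follows that
$$\|g(k)-\nabla f(q(3k))\|\le\xi:=3\sqrt N\,\eta/\gamma . \tag{8}$$

### B. Proof of Theorem 1

Let $q^\star$ be the point of $\mathcal F$ nearest to $q(0)$. By construction, $y(k)$, $z(k)$, $q(3k)$ and $q(3k+1)$ lie in $\mathcal Q$. The main step is the following estimate (proved in Appendix C).

**Proposition 3.** *For all $k\ge0$,*
$$k(k+1)\big(f(y(k))-\xi D\big)+2\Lambda^2\|z(k)-q^\star\|^2\le2\Lambda^2R^2 .$$

Put $\bar R=R$ in case a) and $\bar R=D$ in case b). Then $R\le\bar R$ and $\|z(k)-q^\star\|\le\bar R$, where in case a) we use Proposition 3 with $\xi=0$. For $k\ge1$, the proposition also gives $\|r(y(k))\|\le2\Lambda R/k+\sqrt{2\xi D}$. By convexity, for all $k\ge0$,
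$$\|r(q(3k))\|\le\frac k{k+2}\|r(y(k))\|+\frac2{k+2}\Lambda\bar R\le\frac{4\Lambda\bar R}{k+2}+\sqrt{2\xi D}. \tag{9}$$

We turn to the probes. Since $q_i(3k)\in\mathcal Q_i$, there is $\tau_i\in[0,1]$ with
$$q_i(3k+1)=q_i(3k)-\tau_i\gamma\hat r_i(k),\qquad q_i(3k+2)=q_i(3k)+(1-\tau_i)\gamma\hat r_i(k).$$
Both probes are thus within distance $\gamma\|\hat r(k)\|$ of $q(3k)$. Because $\gamma(1+\Lambda)\le1$, for $t\in\{3k,3k+1,3k+2\}$ we obtain
$$\operatorname{fes}(q(t))\le\|r(q(3k))\|+\|\hat r(k)\|\le2\|r(q(3k))\|+\sqrt N\,\eta .$$
Parts a) and b) follow from (9), since $k+2\ge(t+4)/3$ and $2\sqrt6\le5$.

For c), only $q(3k+2)$ needs checking. We have $\gamma|\hat r_i(k)|\le\gamma(\Lambda D+\eta)\le w$. If the projection in step d) is inactive at bus $i$, then $q_i(3k+2)=q_i(3k)$. Otherwise $q_i(3k+1)$ is an endpoint of $\mathcal Q_i$, and adding $\gamma\hat r_i(k)$ moves it toward the other endpoint by at most $w$. In both cases $q_i(3k+2)\in\mathcal Q_i$. ∎

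*Proof of Corollary 1.* Apply a) and c) to the tightened problem. For the stated $t$ we have $q(t)\in\mathcal Q$, and every voltage is within $\rho$ of its tightened interval. ∎

*Proof of Corollary 2.* By Proposition 3, $\operatorname{dist}(y(k_0),\mathcal F)\le2H\Lambda R/k_0\le R/2$. So each restart at least halves the distance from the starting point to $\mathcal F$. Between restarts, a) bounds $\operatorname{fes}$ by $6\Lambda$ times that distance. ∎

### C. Proof of Theorem 2

Let $\operatorname{vol}$ denote volume in $\mathcal L$. We need the following bound (proved in Appendix D).

**Proposition 4.** *If $\mathcal L\ne\{0\}$, then*
$$\log_2\frac{\operatorname{vol}\mathcal U(0)}{\operatorname{vol}(\delta\mathcal B)}\le\min\{52\nu,\ N\log_2(2+5K^2)\}.$$

We also use Grünbaum's theorem [23]: each side of a hyperplane through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume.

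*The buses agree.* Since $\omega\le w$, both $\bar p_i$ and $\bar p_i+\omega$ lie in $\mathcal Q_i$, so all injections respect the limits. If no bus sends a pulse, every reading exceeds its baseline by at most $2\eta<a\omega/2$. If some bus does, Proposition 1 shows that every reading exceeds its baseline by at least $a\omega-2\eta>a\omega/2$. By induction on the digits, every bus records the largest code. All buses therefore hold the same set $\mathcal U(k)$.

*Stopping is correct.* If the largest code is $0$, then every $v_i(p(k))$ is within $4\delta+\eta\le5\delta$ of $\mathcal V_i$. Hence $\operatorname{fes}(p(k))\le5\delta\sqrt N=\epsilon$.

*A ball survives every cut.* Fix $q^\star\in\mathcal F$ and put $u^\star=\tilde Aq^\star$. We show by induction that $u^\star+\delta\mathcal B\subseteq\mathcal U(k)$. This holds for $k=0$. If it holds for $k$, then $\mathcal U(k)$ is a convex body in $\mathcal L$. Its centroid lies in $\mathcal U(0)$, so $p(k)$ exists.

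Suppose that the largest code is $2j$. Then
$$[A(p(k)-q^\star)]_j\ge v_j(p(k))-v_j^{\max}>4\delta-\eta\ge3\delta .$$
Replacing $A$ by $\tilde A$ changes the left side by at most $XC/\nu^2\le\delta$. Replacing $\tilde Ap(k)$ by $c(k)$ changes it by at most a further $\delta$. Thus
$$c_j(k)-u_j^\star>\delta, \tag{10}$$
and the cut keeps all of $u^\star+\delta\mathcal B$. The code $2j-1$ is treated symmetrically.

*Counting the cuts.* If there is no cut, the algorithm stops after one cycle. Otherwise (10) shows that the coordinate used in each cut is not constant on $\mathcal L$. In particular $\mathcal L\ne\{0\}$, so $\nu\ge2$, and the minimality of $\nu$ gives $\nu<2\sqrt5K$.

By Grünbaum's theorem, each cut lowers $\log_2\operatorname{vol}\mathcal U(k)$ by at least $\log_2(\mathrm e/(\mathrm e-1))>0.66$. The volume never falls below $\operatorname{vol}(\delta\mathcal B)$. By Proposition 4, the number of cuts is at most
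$$\frac{\min\{52\nu,\ N\log_2(2+5K^2)\}}{0.66}\le\min\{360K,\ 2N\log_2(2+5K^2)\}.$$
One further cycle ends with the code $0$. Each cycle takes $b+2$ iterations, which gives (6). ∎

### D. Proof of Theorem 3

We count the possible histories of the network, as in communication lower bounds for optimization [25]. We show that the messages and a single rounded number per iteration let an observer decode most of the operating condition, one block of buses after another. This sequential decoding is modeled on arguments for reversible and quantum automata [26].

On a uniform line, $A_{ij}=a\min\{i,j\}$, $X=aN$ and $C=2N\bar q$. With $S=\sum_jq_j$,
$$[Aq]_i=a\,i\,S-a\sum_{j<i}(i-j)q_j . \tag{11}$$

*Step 1: The meter errors.* Divide $[-C/2,C/2]$ into $M=\lceil XC/(2\eta)\rceil$ equal cells. Let $\hat S(t)$ be the midpoint of the cell containing $S(t)=\sum_jq_j(t)$, so that $|\hat S(t)-S(t)|\le\eta/X$. The errors $e_i(t)=a\,i\,(\hat S(t)-S(t))$ are then admissible. By (11), they produce the readings
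$$\hat v_i(t)=d_i+a\,i\,\hat S(t)-a\sum_{j<i}(i-j)q_j(t). \tag{12}$$
Call the list of messages together with $\hat S(1),\dots,\hat S(T)$ the *record* of a run. There are at most $2^BM^T$ records.

**Claim.** For every bus $n$, the record and $d_1,\dots,d_{n-1}$ determine $q_j(t)$ for all $j<n$ and $t\le T$.

Indeed, $q(0)$ and $\hat S(0)$ are fixed in advance. Suppose that the injections of the buses $j<n$ are determined up to time $t<T$. Then (12) determines their readings up to time $t$, and (2) determines their injections at time $t+1$.

*Step 2: The operating conditions.* Set
$$m=\lceil8N/K\rceil,\qquad J=\lfloor N/(5m)\rfloor,\qquad h=a\bar qm^2 .$$
Since $K\le N$, we have $m\le9N/K$. Since $K\ge45$, it follows that $J\ge1$ and $J\ge N/(10m)\ge K/90$. From $2a\bar qN^2=XC=K^2\epsilon/\sqrt N$ we get
$$32\,\epsilon/\sqrt N\le h\le40.5\,\epsilon/\sqrt N. \tag{13}$$

Split the first $5mJ$ buses into $J$ consecutive blocks, each made of five consecutive groups of $m$ buses. For $s\in\{-1,1\}^J$, let $q^s$ take the values $s_l\bar q\cdot(-1,1,0,1,-1)$ on the five groups of block $l$, and let it vanish outside the blocks.

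The entries of $q^s$ sum to zero on each block. By (11), $[Aq^s]_1=0$ and $[Aq^s]_{i+1}-[Aq^s]_i=-a\sum_{j\le i}q_j^s$. Consequently, within block $l$, the quantity $s_l[Aq^s]_i$ rises from $0$ to
$$a\bar q\,\big(1+\dots+m+(m-1)+\dots+1\big)=h,$$
equals $h$ on the middle group, and falls back to $0$. Outside the blocks, $[Aq^s]_i=0$.

On the middle group of block $l$, define $d_i^s=v_i^{\min}-h$ if $s_l=1$ and $d_i^s=v_i^{\max}+h$ if $s_l=-1$. At every other bus, let $d_i^s$ be the midpoint of $\mathcal V_i$. By (13), each $\mathcal V_i$ has length at least $2h$, so $q^s$ is feasible for $d^s$. For any $q$, the voltage violation at a bus $i$ of the middle group of block $l$ is at least $h-s_l[Aq]_i$.

*Step 3: Decoding.* Run the law on $d^s$ with the errors of Step 1. Let $n$ be the first bus of the middle group of block $l$, and define
$$\psi_l=\frac1m\sum_{i=n}^{n+m-1}\Big(a\,i\,\hat S(T)-a\sum_{j<n}(i-j)q_j(T)\Big).$$
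By the Claim, $\psi_l$ is determined by the record and $s_1,\dots,s_{l-1}$. By (11) and $|q_j(T)|\le\bar q$, the mean of $[Aq(T)]_i$ over this group differs from $\psi_l$ by at most
$$\eta+a\bar q\,m(m-1)/2\le h/32+h/2\le3h/4 .$$

Call block $l$ *exceptional* if $s_l\ne\operatorname{sign}\psi_l$, where $\operatorname{sign}0=1$. In an exceptional block $s_l\psi_l\le0$, so the mean violation over the middle group is at least $h/4$. By the Cauchy–Schwarz inequality and (13), the block contributes at least $mh^2/16\ge64m\epsilon^2/N$ to $\operatorname{fes}(q(T))^2$. Hence at most $N/(64m)\le10J/64<J/6$ blocks are exceptional.

The record and the set of exceptional blocks determine $s_1,s_2,\dots,s_J$ in turn. The binary entropy of $1/6$ is below $2/3$, so at most $2^{2J/3}$ subsets of the blocks have size at most $J/6$. Therefore $2^J\le2^BM^T2^{2J/3}$, which gives $B+T\log_2M\ge J/3\ge K/270$. ∎

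## V. Conclusion

In the linearized radial model with fixed feasible loads, controllers with memory and a common clock can solve the voltage regulation problem without messages. With exact meters, a simple local law does so in $O(\Gamma)$ iterations. With a known model, nondegenerate reactive ranges and sufficiently precise meters, $O((1+K)\log2N)$ iterations suffice. In the setting of Section III-D, this is optimal up to a factor $O(\log^2N)$.

The results concern feasibility and not cost, and we report no simulations. Three questions remain open: whether the exponent $1/2$ can be reached without knowledge of $A$, whether the logarithmic gap can be closed, and how the guarantees extend to nonlinear power flow and changing loads.

## Appendix A: Important Lemmas

Both lemmas are standard.

**Lemma 1.** *Give the buses of $\mathcal N$ nonnegative weights with total $W$, and let $\nu\ge1$ be an integer. There is a set $\mathcal S\subseteq\mathcal N$ of at most $\nu-1$ buses such that every connected component of $\mathcal N\setminus\mathcal S$ has weight at most $W/\nu$.*

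*Proof.* While some remaining bus has a remaining subtree of weight above $W/\nu$, choose a deepest such bus, add it to $\mathcal S$, and delete that subtree. Each deletion removes weight above $W/\nu$, so there are at most $\nu-1$ deletions. A component of $\mathcal N\setminus\mathcal S$ is either a subtree left at the end, or the remaining subtree of a child of a chosen bus at the time of the choice. In both cases its weight is at most $W/\nu$. ∎

**Lemma 2.** *In a normed space of dimension $n$, a ball of radius $\rho_1$ is covered by at most $(1+2\rho_1/\rho_2)^n$ balls of radius $\rho_2$.*

*Proof.* Take a maximal subset of the ball with mutual distances above $\rho_2$. The balls of radius $\rho_2$ around its points form a cover. The balls of radius $\rho_2/2$ around them are disjoint and lie in a ball of radius $\rho_1+\rho_2/2$. Comparing volumes gives the bound. ∎

## Appendix B: Proof of Proposition 2

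Write $A=FP^{\mathsf T}$ with $F=P\operatorname{diag}(2x_1,\dots,2x_N)$. We approximate the two factors separately, so that their errors multiply.

Apply Lemma 1 with the weights $2x_i$ to obtain $\mathcal S_1$. Let row $i$ of a matrix $G_1$ be row $j$ of $F$, where $j$ is the last bus of $\mathcal S_1$ on the path from $0$ to $i$. If there is no such bus, let the row be zero. Then $\operatorname{rank}G_1\le\nu-1$. Row $i$ of $F-G_1$ has the entries $2x_l$ on a possibly empty path that avoids $\mathcal S_1$, and zeros elsewhere. Hence
$$\|(F-G_1)u\|_\infty\le(X/\nu)\|u\|_\infty\qquad\text{for all }u. \tag{14}$$

Next apply Lemma 1 with the weights $q_i^{\max}-q_i^{\min}$ to obtain $\mathcal S_2$. Row $j$ of $P^{\mathsf T}$ is the indicator of the subtree of $j$. Let row $j$ of $G_2$ be the indicator of the union of the subtrees of those buses of $\mathcal S_2$ that lie in the subtree of $j$. Subtrees are nested or disjoint, so this row is a sum of rows of $P^{\mathsf T}$ indexed by $\mathcal S_2$. Thus $\operatorname{rank}G_2\le\nu-1$. Row $j$ of $P^{\mathsf T}-G_2$ is the indicator of a possibly empty connected set that avoids $\mathcal S_2$. Hence
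$$\|(P^{\mathsf T}-G_2)(q-q')\|_\infty\le C/\nu\qquad\text{for all }q,q'\in\mathcal Q. \tag{15}$$

The matrix $A^{(\nu)}=G_1P^{\mathsf T}+(F-G_1)G_2$ has rank at most $2(\nu-1)$, and
$$A-A^{(\nu)}=(F-G_1)(P^{\mathsf T}-G_2).$$
The result follows from (14) and (15). ∎

## Appendix C: Proof of Proposition 3

Fix $k$ and write $\theta,\alpha,g,y,z$ for the values in cycle $k$. Put $p=q(3k)$, $y^+=y(k+1)$ and $z^+=z(k+1)$. Then
$$y^+-p=\theta(z^+-z)=(1-\theta)(y-p)+\theta(q^\star-p)+\theta(z^+-q^\star).$$
The Lipschitz continuity of $\nabla f$, followed by convexity and $f(q^\star)=0$, gives
$$\begin{aligned}
f(y^+)&\le f(p)+\langle\nabla f(p),y^+-p\rangle+\tfrac12\Lambda^2\theta^2\|z^+-z\|^2\\
&\le(1-\theta)f(y)+\theta\langle\nabla f(p),z^+-q^\star\rangle+\tfrac12\Lambda^2\theta^2\|z^+-z\|^2 .
\end{aligned} \tag{16}$$

Since $\mathcal Q$ is a box, $z^+=[z-\alpha g]_{\mathcal Q}$. Therefore $\alpha\langle g,z^+-q^\star\rangle\le\langle z-z^+,z^+-q^\star\rangle$. Together with (8) and $\|z^+-q^\star\|\le D$, this yields
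$$\langle\nabla f(p),z^+-q^\star\rangle\le\xi D+\frac{\|z-q^\star\|^2-\|z^+-q^\star\|^2-\|z^+-z\|^2}{2\alpha}. \tag{17}$$

Substitute (17) into (16). The terms in $\|z^+-z\|^2$ can be dropped, because
$$\frac\theta{2\alpha}=\frac{2\Lambda^2}{(k+1)(k+2)}\ge\frac{\Lambda^2\theta^2}2 .$$
We obtain
$$f(y^+)-\xi D\le\frac k{k+2}\big(f(y)-\xi D\big)+\frac{2\Lambda^2\big(\|z-q^\star\|^2-\|z^+-q^\star\|^2\big)}{(k+1)(k+2)}.$$
Multiplying by $(k+1)(k+2)$ shows that the left side in Proposition 3 does not increase with $k$. At $k=0$ it equals $2\Lambda^2R^2$. ∎

## Appendix D: Proof of Proposition 4

Let $n=\dim\mathcal L\le\min\{2\nu,N\}$ and fix $q'\in\mathcal Q$. All balls in this appendix are taken in the maximum norm.

*The second bound.* Since $A^{(1)}=0$, Proposition 2 gives $\|A(q-q')\|_\infty\le XC$ for $q\in\mathcal Q$. Hence $\|\tilde A(q-q')\|_\infty\le XC+\delta$, and
$$\mathcal U(0)\subseteq\tilde Aq'+(XC+2\delta)\mathcal B .$$
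The volume ratio is therefore at most $(2+XC/\delta)^n\le(2+5K^2)^N$.

*The first bound.* We use the dyadic argument behind Carl's inequality [24]. Write
$$\tilde A=\sum_{l=0}^{\log_2\nu-1}\Delta^{(l)},\qquad\Delta^{(l)}=A^{(\nu/2^l)}-A^{(\nu/2^{l+1})}.$$
By Proposition 2, $\Delta^{(l)}$ has rank at most $3\nu2^{-l}$, and for $q\in\mathcal Q$,
$$\|\Delta^{(l)}(q-q')\|_\infty\le(4^l+4^{l+1})XC/\nu^2\le5\cdot4^l\delta .$$

Apply Lemma 2 in the range of $\Delta^{(l)}$. The set $\Delta^{(l)}\mathcal Q$ is covered by at most $(1+20\cdot8^l)^{3\nu2^{-l}}$ balls of radius $2^{-l-1}\delta$. These radii sum to at most $\delta$. Adding one center from each cover shows that $\tilde A\mathcal Q$ is covered by $Z$ balls of radius $\delta$ in $\mathbb R^N$, where
$$\log_2Z\le3\nu\sum_{l\ge0}2^{-l}(5+3l)=48\nu .$$

Choose one point of $\tilde A\mathcal Q$ in each of these balls that meets $\tilde A\mathcal Q$. The chosen points lie in $\mathcal L$, and the translates of $2\delta\mathcal B$ centered at them cover $\tilde A\mathcal Q$. Thus at most $Z$ translates of $3\delta\mathcal B$ cover $\mathcal U(0)$. The volume ratio is at most $3^nZ\le3^{2\nu}2^{48\nu}\le2^{52\nu}$. ∎
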